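\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\MeanSE}{\operatorname{MeanSE}}
\newcommand{\MaxSE}{\operatorname{MaxSE}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Circ}{\operatorname{C}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Logarithmic Binning of the Group Algebra Factorization for All Monotone Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Henzinger, Kalinin and Upadhyay \cite{binned} showed that, for private counting on a stream of length $n$, the group algebra factorization can be reduced to $O_\zeta(\sqrt n\log^{3/2}n)$ bins per row at the price of a factor $1+\zeta$ in the error. They left exponential, momentum and sliding window workloads open. We prove that $O(\zeta^{-1}\log n)$ bins suffice for every nonnegative monotone weight sequence, and for the convolution of any two such sequences. The storage for the left factor and the time per row obey the same bound. For shift-invariant factors, this is optimal up to a factor $O(\log(1/\zeta))$ when $\zeta$ is at least $n^{-1/40}$ and at most a small constant, and it does not extend to unimodal weights with any fixed power of $\log n$. The construction samples step functions at every scale instead of rounding entries.
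\end{abstract}

\maketitle

\section{Introduction}

Many statistics about individuals are published again after every new record. Differential privacy \cite{dmns} under continual observation \cite{dnpr,css} limits what the whole sequence of releases reveals about one record. Noise has to be produced at every step, so its computational cost matters along with its size.

Our subject is \textbf{private weighted sums}. Given public weights $f=(f_0,\dots,f_{w-1})$ with $w\le n$, extended by zero, and a private stream $x\in\R^n$, the task is to release $M_fx$ entry by entry, where $M_f=(f_{i-j})_{0\le i,j<n}$. Constant weights give continual counting if $w=n$ and a sliding window if $w<n$. Decreasing weights give decayed sums \cite{bolot,huu24}. The increasing weights $f_t=1+\beta+\dots+\beta^t$ describe gradient descent with momentum \cite{denisov}.

The \textbf{matrix factorization mechanism} \cite{li} writes $M_f=LR$ and outputs $M_fx+L\xi$, where $\xi$ is Gaussian noise scaled to the largest column norm $\|R\|_{1\to2}$. With $\|L\|_{2\to\infty}$ the largest row norm, its worst-case and average errors are proportional to
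\[
\MaxSE(L,R)=\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad
\MeanSE(L,R)=\tfrac1{\sqrt n}\|L\|_F\|R\|_{1\to2}.
\]
The \textbf{group algebra factorization} of Henzinger and Upadhyay \cite{group} is defined for all weights. Writing $f(z)=\sum_tf_tz^t$, both of its errors equal
\[
\Gamma(f)=\frac1{2n}\sum_{z^{2n}=1}|f(z)|.
\]
For counting this is $\frac1\pi\log n+O(1)$. The additive constant for counting was later lowered \cite{nsr}, and its optimal value is now known \cite{tight}.

The group algebra factors are dense, so evaluating one row of $L\xi$ takes $\Theta(n)$ operations. \textbf{Binning}, introduced in this setting by Andersson and Pagh \cite{ap}, replaces $L$ by a matrix whose rows consist of a few constant segments, called bins. Given the prefix sums of $\xi$, a row then costs $O(1)$ operations per bin. Henzinger, Kalinin and Upadhyay \cite[Theorem 1]{binned} proved that, for counting, $O_\zeta(\sqrt n\log^{3/2}n)$ bins give error $(1+\zeta)\Gamma(f)$. They asked for an extension to exponential, momentum and sliding window weights.

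Their proof rounds a row made of two monotone pieces and controls the effect through bounded matrix inverses. Both steps meet obstacles for other weights. Already for a sliding window, a row of $L$ has a spike at every multiple of $w$, and $f(z)$ has zeros on the unit circle.

\subsection{Contribution}

We show that for decreasing weights a row of the group algebra factor is, up to a constant vector, a \textbf{nonnegative combination of step functions} with at most four jumps each. Sampling $O(1/\zeta)$ of them per dyadic scale approximates the row well on average over frequencies. A second block of small norm protects the frequencies where the approximation is poor. The result is \emph{shift-invariant}: within each block, all rows are cyclic shifts of one vector (Definition~\ref{def:shift}).

\begin{theorem}[Main Theorem]\label{thm:main}
Let $f\neq0$ have length $w\le n$ and be a nonnegative monotone sequence, or the convolution of two such sequences. Let $M_f=LR$ be its group algebra factorization. For every $0<\zeta\le1$ there is a real factorization $M_f=\hat L\hat R$ with
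\[
\MeanSE(\hat L,\hat R)\le(1+\zeta)\MeanSE(L,R),\qquad
\MaxSE(\hat L,\hat R)\le(1+\zeta)\MaxSE(L,R),
\]
in which $\hat L\in\R^{n\times4n}$ is shift-invariant and has at most
\[
k=O\big(\zeta^{-1}\log(2\min\{n,w/\zeta\})\big)
\]
bins per row. The matrix $\hat L$ is stored in $O(k)$ words, and each entry of $\hat L\xi$ is obtained from the prefix sums of $\xi$ in time $O(k)$. Both $\hat L$ and $\|\hat R\|_{1\to2}$ can be computed from $f$ in expected time $O(n\log n)$. All implied constants are absolute.
\end{theorem}

For counting, this lowers $\sqrt n\log^{3/2}n$ to $\log n$. It also covers the three workloads left open in \cite{binned}, and it assumes no smoothness of the weights. If $w=o(n)$, or if the weights decay at a fixed exponential or polynomial rate, then the error is within a factor $1+\zeta+o(1)$ of that of the best of \emph{all} factorizations (Lemma~\ref{lem:opt}).

Our second theorem limits what can be gained, both in the number of bins and in the class of weights. Call a factorization of $M_f$ \emph{$\zeta$-accurate} if its left factor is shift-invariant and its $\MeanSE$ is at most $(1+\zeta)\Gamma(f)$. The right factor and the number of blocks are unrestricted.

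\begin{theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] There are absolute constants $c,\zeta_0>0$ such that, for all large $n$ and all $n^{-1/40}\le\zeta\le\zeta_0$, some nonnegative nonincreasing $f$ requires at least $\dfrac{c\log n}{\zeta\log(1/\zeta)}$ bins per row in every $\zeta$-accurate factorization.
\item[(b)] For every integer $d\ge1$ there is $\zeta>0$ such that, for all large $n$, some nonnegative unimodal $f$ requires at least $(\log n)^d$ bins per row in every $\zeta$-accurate factorization.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to Earlier Work]
\normalfont
Our cost model is that of \cite{binned}: memory means the description of $\hat L$, and the prefix sums of the noise are available. Our inner dimension is $4n$ rather than $2n$. Our construction starts from $f$, while the $O(n)$ construction of \cite{binned} starts from the entries of $L$.

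For counting alone, Dvijotham et al.\ \cite{blt} already reach $1+o(1)$ times the optimal $\MaxSE$ in $\tilde O(\log n)$ space, without binning and in the stricter model where each noise coordinate is read once. We do not improve that result. Andersson and Pagh \cite{ap} bin the square root factorization, with $O_\zeta(\sqrt n\log n)$ bins for counting, and observe in experiments that logarithmically many seem to suffice. To our knowledge, error $(1+\zeta)\Gamma(f)$ with polylogarithmic description size and polylogarithmic time per row was not known for general monotone weights, or even for sliding windows.

The sampling step uses Maurey's empirical method \cite{pisier} with the mixture weights of Veach and Guibas \cite{vg}. It is related in spirit to the sparsification of Cayley graphs \cite{cayley}, which asks for a relative approximation at every frequency. An average guarantee is enough here.
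\end{remark}

\section{Preliminaries}

Let $\Omega_N$ be the set of $N$-th roots of unity and $\langle\cdot\rangle_N$ the average over $\Omega_N$. An integral without limits is taken over the unit circle with normalized arc length. A vector $c\in\mathbb C^{\Z_N}$ has the \emph{symbol} $c(z)=\sum_tc_tz^t$, $z\in\Omega_N$, and the circulant matrix $\Circ(c)=(c_{i-j})$. Products of circulants correspond to products of symbols, and $\|c\|^2=\langle|c|^2\rangle_N$. The vector is real exactly when $c(\bar z)=\overline{c(z)}$. The matrix $\Pi\in\R^{n\times N}$ selects the first $n$ coordinates.

For $N=2n$ we have $M_f=\Pi\Circ(f)\Pi^T$. The group algebra factorization \cite{group} is
\[
L=\Pi\Circ(b),\qquad R=\Circ(b)\Pi^T,\qquad\text{where } b(z)^2=f(z)\text{ on }\Omega_{2n}.
\]
Whichever square roots are chosen, every row of $L$ and every column of $R$ has squared norm $\Gamma=\Gamma(f)$.

\begin{definition}[Shift-invariant matrix]\label{def:shift}
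A matrix is \emph{shift-invariant} if it equals $\Pi(\Circ(\ell^1),\dots,\Circ(\ell^q))$ for some $N\ge n$, $q\ge1$ and $\ell=(\ell^1,\dots,\ell^q):\Z_N\to\R^q$. A \emph{jump} of a function $\ell$ on $\Z_N$ is a position $t$ with $\ell_t\ne\ell_{t-1}$. A \emph{bin} of a row is a maximal run of equal consecutive entries.
\end{definition}

All rows of such a matrix have norm $\|\ell\|$. Hence $\MeanSE=\MaxSE$, and we write $\Err$ for both. If $\ell^1,\dots,\ell^q$ have $s$ jumps in total, every row has at most $s+q$ bins. Conversely, if some row has $k$ bins, then $\Z_N$ splits into at most $2k$ arcs on which $\ell$ is constant, because closing a nonconstant block into a cycle at most doubles its number of changes.

We write $\chi_k(z)=1+z+\dots+z^{k-1}$ and use two classical facts \cite{zygmund}. The first is $\int|\chi_k|=O(\log 2k)$. The second is Bernstein's inequality: a polynomial $p$ of degree at most $k$ satisfies $\|p'\|\le k\|p\|$, both in $L^1$ and in $L^\infty$ of the circle.

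\section{Results}

Proofs that do not follow their statements are in the Appendix. In Sections~\ref{sec:structure} and~\ref{sec:sampling} we set $N=2n$ and, for $j\ge0$,
\[
r_j=e^{-2^{-j}},\qquad \kappa_j(t)=\min\{1,2^{-j}t\}.
\]

\subsection{Group Algebra Properties for Monotone Weights}\label{sec:structure}

The first lemma is a form of discrete subordination \cite{subord}.

\begin{lemma}[Positivity of the square root]\label{lem:root}
Let $u\ne0$ be nonnegative and nonincreasing, of length at most $n$. There are $\rho_1,\dots,\rho_{N-1}\ge0$, not all zero and computable in time $O(n\log n)$, such that
\[
\Big(\sum_t\rho_t(1-z^t)\Big)^2=(1-z)u(z)\quad(z\in\Omega_N),\qquad
\sum_t\rho_t\kappa_j(t)\le2\sqrt{2^{-j}u(r_j)}\quad(j\ge0).
\]
\end{lemma}

Suppose that $f(z)=u(z)u^*(z)$, where both $u$ and $u^*$ are as in Lemma~\ref{lem:root}. A single nonincreasing sequence is the case $u^*(z)=1$. Let $\rho,\rho^*$ be the corresponding coefficients, and put
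\[
\mu_{s,t}=\rho_s\rho^*_t,\qquad a_{s,t}(z)=\chi_s(z)(1-z^t)\qquad(1\le s,t<N).
\]
The vector $a_{s,t}$ has at most four jumps, since $(1-z)a_{s,t}(z)=(1-z^s)(1-z^t)$. The real vector
\begin{equation}\label{eq:mixture}
b=\frac{\sqrt{f(1)}}N\,\mathbf 1+\sum_{s,t}\mu_{s,t}\,a_{s,t}
\end{equation}
satisfies $b(z)^2=f(z)$ on $\Omega_N$: the first term accounts for $z=1$ and the second for $z\neq1$. Lemma~\ref{lem:root} also gives
\begin{equation}\label{eq:Z}
0<Z_j:=\sum_{s,t}\mu_{s,t}\kappa_j(s)\kappa_j(t)\le4\cdot2^{-j}\sqrt{f(r_j)}.
\end{equation}

The values $f(r_j)$ will govern the sampling error. A discrete version of Hardy's inequality charges them to $\Gamma$.

\begin{lemma}[Sum over scales]\label{lem:hardy}
If $f$ is nonnegative of length $w\le n$, then $f(1)\le w\Gamma$ and $\sum_{j\ge0}2^{-j}f(r_j)\le25\,\Gamma$.
\end{lemma}

The next lemma says when $\Gamma$ is close to the true optimum. It is a finite form of the known fact that the factorization norm of an infinite Toeplitz matrix is the $L^1$ norm of its symbol \cite{bennett}.

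\begin{lemma}[Near-optimality]\label{lem:opt}
Let $f\ne0$ and $\delta=\int|f'|\big/\big(n\int|f|\big)$. Then $\Gamma\le(1+\pi\delta)\int|f|$, and every factorization of $M_f$ has $\MaxSE\ge\MeanSE\ge(1-\delta)\int|f|$. Always $\delta\le w/n$. If $f$ is nonnegative and nonincreasing, then also $\delta=O\big(f(1)\log(2n)/(nf_0)\big)$.
\end{lemma}

\subsection{Binning via Sampling}\label{sec:sampling}

Let $f$ and $b$ be as in \eqref{eq:mixture}. Fix an integer $m\ge2$ and let $J=\lceil\log_2(wm)\rceil$. Writing $z=e^{\ii\theta}$ with $|\theta|\le\pi$, split $\Omega_N\setminus\{1\}$ into the bands
\[
B_j=\{\pi2^{-j-1}<|\theta|\le\pi2^{-j}\}\quad(0\le j<J),\qquad B_J=\{0<|\theta|\le\pi2^{-J}\}.
\]
Then $|B_j|\le2^{-j}N$ for all $j\le J$. The accuracy we aim for on $B_j$ is $\varepsilon_j>0$, where
\begin{equation}\label{eq:eps}
\varepsilon_j^2=\frac{f(r_j)}m+4^{j-J}f(1),\qquad\text{so that}\qquad
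\sum_{j=0}^J2^{-j}\varepsilon_j^2\le\frac{25\Gamma}m+\frac{2f(1)}{2^J}\le\frac{27\Gamma}m
\end{equation}
by Lemma~\ref{lem:hardy}.

\begin{lemma}[Sampling]\label{lem:sample}
There is a random real vector $\tilde b$ with at most $4m(J+1)$ jumps such that $\tilde b(1)=b(1)$ and $\E|\tilde b(z)-b(z)|^4=O(\varepsilon_j^4)$ for all $j\le J$ and $z\in B_j$.
\end{lemma}

\begin{proof}
Define the probability distributions $p_j(s,t)=\mu_{s,t}\kappa_j(s)\kappa_j(t)/Z_j$ and put $p=\sum_{j=0}^Jp_j$. Draw $m(J+1)$ independent pairs $(s_i,t_i)$ from $p/(J+1)$. Call a pair \emph{short} if $\min\{s,t\}\le2^J$. Set
\[
\tilde b=\frac{\sqrt{f(1)}}N\,\mathbf 1+\sum_iX_i,\qquad
X_i=\begin{cases}\dfrac{\mu_{s_i,t_i}}{m\,p(s_i,t_i)}\,a_{s_i,t_i}&\text{if $(s_i,t_i)$ is short,}\\[1ex] 0&\text{otherwise.}\end{cases}
\]
The number of jumps and the value at $z=1$ are as claimed.

Fix $z\in B_j$. Every short pair satisfies
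\begin{equation}\label{eq:atom}
|a_{s,t}(z)|=\frac{|1-z^s|\,|1-z^t|}{|1-z|}\le\pi^22^j\kappa_j(s)\kappa_j(t).
\end{equation}
Indeed, $|1-z^t|\le\pi\kappa_j(t)$ for all $t$. If $j<J$, then $|1-z|\ge2^{-j}$. If $j=J$ and, say, $s\le2^J$, then $|1-z^s|/|1-z|\le s=2^J\kappa_J(s)$.

Let $\sigma=40\sqrt{f(r_j)}$. By \eqref{eq:Z} and \eqref{eq:atom}, $\mu_{s,t}|a_{s,t}(z)|\le\sigma p_j(s,t)$ for short pairs. Therefore
\[
|X_i(z)|\le\sigma/m\qquad\text{and}\qquad\sum_i\E|X_i(z)|\le\sigma.
\]
The variables $Y_i=X_i(z)-\E X_i(z)$ are independent and centered, so
\[
\E\Big|\sum_iY_i\Big|^4\le3\Big(\sum_i\E|Y_i|^2\Big)^2+\sum_i\E|Y_i|^4
\le\frac{3\sigma^4}{m^2}+\frac{16\sigma^4}{m^3}=O(\varepsilon_j^4).
\]
It remains to bound the bias. If $j<J$, then by \eqref{eq:Z}
\[
|b(z)-\E\tilde b(z)|\le\sum_{s,t>2^J}\mu_{s,t}|a_{s,t}(z)|\le4\cdot2^jZ_J\le16\cdot2^{j-J}\sqrt{f(1)}\le16\varepsilon_j.
\]
If $j=J$, the bias is at most $|b(z)|+\sigma\le41\sqrt{f(1)}\le41\varepsilon_J$.
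\end{proof}

The symbol $\tilde b(z)$ may vanish where $f(z)$ does not, so we cannot divide by it to obtain a right factor. We add a second block instead. The following statement takes the place of the perturbation bounds of \cite{ap,binned}. It involves no condition number, and the loss is of second order in the perturbation.

\begin{theorem}\label{thm:perturb}
Let $f$ be any real sequence of length at most $n$. Let $b,\tilde b,g\in\R^{\Z_N}$ satisfy $|b|^2=|f|$ on $\Omega_N$ and $\tilde b(1)=b(1)\ne0$, and let $g(z)$ vanish exactly at $z=1$. Then $\hat L=\Pi(\Circ(\tilde b),\Circ(g))$ has a real right factor $\hat R$ with $\hat L\hat R=M_f$ and
\begin{equation}\label{eq:perturb}
\Err(\hat L,\hat R)\le\Gamma+4\|g\|^2+\frac4N\sum_{z\in\Omega_N\setminus\{1\}}\frac{|\tilde b(z)-b(z)|^4}{|g(z)|^2}.
\end{equation}
Moreover, $\|\hat R\|_{1\to2}^2=\big\langle|f|^2/(|\tilde b|^2+|g|^2)\big\rangle_N$.
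\end{theorem}

A suitable second block needs about one jump per scale.

\begin{lemma}[Second block]\label{lem:guard}
There is a real vector $g$ with at most $J+2$ jumps such that $g(1)=0$, $|g(z)|\ge\varepsilon_j/\pi$ on $B_j$ for all $j\le J$, and $\|g\|^2\le6\sum_{j\le J}2^{-j}\varepsilon_j^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Reversing a real sequence does not change the modulus of its polynomial on the unit circle. So, by reversing each nondecreasing factor of $f$, we obtain a product of two nonincreasing sequences with the same $w$, the same $|f(z)|$ and the same $\Gamma$. Construct $b$, $\tilde b$ and $g$ for this product. Theorem~\ref{thm:perturb} needs only $|b|^2=|f|$, so it applies to the original $f$.

By Lemmas~\ref{lem:sample} and~\ref{lem:guard} and the bound $|B_j|\le2^{-j}N$, the sum of the last two terms of \eqref{eq:perturb} has expectation $O(\sum_j2^{-j}\varepsilon_j^2)$. By \eqref{eq:eps} this is at most $C_0\Gamma/m$, for an absolute constant $C_0\ge1$. Take $m=\lceil2C_0/\zeta\rceil$. Markov's inequality gives $\Err(\hat L,\hat R)\le(1+\zeta)\Gamma$ with probability at least $1/2$. Each row of $\hat L$ has $O(mJ)$ bins.

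If $m(J+1)>n$, we do not sample. We use the left symbol $|f|^{1/2}$, the right symbol $f/|f|^{1/2}$ (zero at the zeros of $f$), and a zero second block. This has error $\Gamma$ and at most $2n+1$ bins. In both cases there are $O(\min\{n,\zeta^{-1}\log(2w/\zeta)\})$ bins. This is also $O(\zeta^{-1}\log2n)$, as one sees by treating $\zeta\ge1/n$ and $\zeta<1/n$ separately.

We store the positions and values of the constant arcs of $\tilde b$ and $g$. An entry of $\hat L\xi$ is then a combination of $O(k)$ interval sums of $\xi$.

Finally, when we sample we have $m(J+1)\le n$ and so $J=O(\log n)$. Each $p_j$ is a product of two distributions on $\{1,\dots,N-1\}$, and all of these are tabulated in time $O(nJ)$. Drawing a pair and computing its weight takes time $O(\log n)$. The vectors $\tilde b$ and $g$ are assembled from their jumps and means in time $O(n)$. Fast Fourier transforms then give $\|\hat R\|_{1\to2}$ and $\Err(\hat L,\hat R)$. We repeat until the error bound holds, which takes at most two rounds in expectation.
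\end{proof}

The sampling does not depend on the data, and the sensitivity $\|\hat R\|_{1\to2}$ is computed exactly. Thus the randomness of the construction has no effect on privacy.

\subsection{Lower Bounds on the Number of Bins}\label{sec:lower}

An accurate left factor need not be close to $L$ entry by entry. Its power spectrum, however, must be close to $|f|$. From now on $n$ is large, and $N\ge n$ is the size of the circulants in the factorization under study.

\begin{lemma}[Test functions]\label{lem:test}
Let $f\ne0$ have entries in $[0,1]$ and length $w\le n^{1/3}$. Let $M_f=LR$ be any $\zeta$-accurate factorization, $\zeta\le1$, scaled so that $\|\ell\|^2=\|R\|_{1\to2}^2=\Err(L,R)$. Put $P(z)=\sum_{a=1}^q|\ell^a(z)|^2$. Then $\|\ell\|^2\le3\int|f|$, and every real trigonometric polynomial $h$ with $|h|\le1$ and degree at most $n^{1/3}$ satisfies
\[
\int|f|(h-h^2)-\langle Ph\rangle_N\le2\zeta\int|f|+O(n^{-1/3}).
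\]
\end{lemma}

We build test functions from Haar filters. Let
\[
K=\lfloor\tfrac1{40}\log_2n\rfloor,\quad D=\lceil n^{1/6}\rceil,\quad T=\lfloor n^{1/7}\rfloor,\qquad
\psi_j(z)=\frac{(1-z^{2^j})^2}{2^{j+1}(1-z)},\quad\phi_j=|\psi_j|^2\quad(0\le j<K).
\]
The coefficients of $\psi_j$ are $2^{-j-1}$ on $[0,2^j)$ and $-2^{-j-1}$ on $[2^j,2^{j+1})$. Say that $X\subseteq\Z_N$ \emph{hits} $\tau\in\{1,\dots,T\}$ if $x'-x\equiv D\tau+e\pmod N$ for some $x,x'\in X$ and some integer $e$ with $|e|<D/2$. Since $N>2DT$, a set $X$ hits at most $|X|^2$ values.

\begin{lemma}[Haar filters]\label{lem:haar}
We have $\sum_{j<K}\phi_j\le1$, and for each $j<K$:
\begin{enumerate}
\item[(i)] $\phi_j(z)\le4^j|1-z|^2$.
\item[(ii)] If $Q$ is real and continuous with $\int Q\ge0$, then
\[
\int\frac{\phi_j(z)}{|1-z|}\,Q(z^D)\ge\frac1{2\pi^3}\int Q-O(n^{-1/12}\|Q\|_\infty).
\]
\item[(iii)] Every arc $I\subseteq\Z_N$ satisfies $\|\psi_j*\mathbf 1_I\|^2\le|I|\,2^{-|j-\log_2|I||}$.
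\item[(iv)] If all jumps of $v:\Z_N\to\R^q$ lie in a set that does not hit $\tau$, then $\psi_j*v$ is orthogonal to its shift by $D\tau$.
\end{enumerate}
\end{lemma}

By Parseval's identity, $\cor_j(\tau):=\langle P\phi_jz^{D\tau}\rangle_N$ is the inner product of $\psi_j*\ell$ with its shift by $D\tau$. In particular it is real and even in $\tau$. Both parts of Theorem~\ref{thm:lower} are proved by choosing weights that force correlations at more pairs $(j,\tau)$ than a factor with few bins can supply. In part (a), the weights are an average of $\Theta(1/\zeta)$ sliding windows of random lengths. In part (b), they rise in steps at lacunary positions and then fall linearly.

\section{Conclusion and Open Questions}

For every nonnegative monotone weight sequence, the group algebra error can be matched within a factor $1+\zeta$ with $O(\zeta^{-1}\log n)$ bins. Among shift-invariant factors, the dependence on $n$ and the exponent of $\zeta$ cannot be improved.

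A factor $\log(1/\zeta)$ remains between Theorem~\ref{thm:main} and Theorem~\ref{thm:lower}(a). We do not know whether the lower bounds persist when every row may have its own binning. Finally, for weights that stay large over a constant fraction of the stream, Lemma~\ref{lem:opt} does not show that $\Gamma(f)$ is nearly optimal. It is open whether logarithmically many bins can always match the best factorization in that regime.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:root}}
\begin{proof}
By scaling, assume $u_0=1$. Then $(1-z)u(z)=1-\nu(z)$, where $\nu_t=u_{t-1}-u_t$ is a probability distribution on the positive integers. On the closed unit disc, $1-\sqrt{1-y}=\sum_{k\ge1}|\binom{1/2}k|y^k$, and these coefficients sum to $1$. Substituting $y=\nu(z)$ gives a probability distribution $\lambda$ on the positive integers with
\[
\sqrt{(1-z)u(z)}=\sum_{t\ge1}\lambda_t(1-z^t)\qquad(|z|\le1),
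\]
for the principal square root. Put $\rho_t=\sum_{l\ge0}\lambda_{t+lN}$ for $1\le t<N$. The first identity follows, and the numbers $-\rho_t$ are obtained by one inverse Fourier transform of this square root on $\Omega_N$. They are not all zero, because $(1-z)u(z)$ is a nonzero polynomial of degree less than $N$. Finally, $\kappa_j$ is nondecreasing and $\kappa_j(t)\le2(1-r_j^t)$, so
\[
\sum_t\rho_t\kappa_j(t)\le2\sum_t\lambda_t(1-r_j^t)=2\sqrt{(1-r_j)u(r_j)}\le2\sqrt{2^{-j}u(r_j)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:hardy}}
\begin{proof}
Fourier inversion gives $f_t\le\Gamma$, hence $f(1)\le w\Gamma$. For $t<w$ let $x_t=(2t+1)\pi/(2N)\in(0,\pi/2)$. Summing geometric series,
\[
\frac1N\sum_{l=0}^{N-1}e^{\pi\ii l/N}f(e^{2\pi\ii l/N})=\frac1N\sum_tf_t\,(1+\ii\cot x_t).
\]
The left side has modulus at most $\Gamma$. Add the real and imaginary parts and use $1+\cot x\ge1/\sin x\ge1/x$ on $(0,\pi/2)$:
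\[
\sqrt2\,\Gamma\ge\frac1\pi\sum_t\frac{f_t}{t+1}=\frac1\pi\int_0^1f(r)\,dr.
\]
The function $f(r)$ is nondecreasing on $[0,1]$, and $r_{j+1}-r_j\ge2^{-j}/(2e)$. Hence $\sum_j2^{-j}f(r_j)\le2e\sqrt2\,\pi\Gamma\le25\Gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:opt}}
\begin{proof}
The total variation of $|f|$ on the circle is at most $2\pi\int|f'|$. So the Riemann sum $\Gamma$ differs from $\int|f|$ by at most $\frac\pi n\int|f'|$.

As in \cite{huu23}, we use the nuclear norm: every factorization $M_f=LR$ satisfies $\|M_f\|_*\le\|L\|_F\|R\|_F\le n\MeanSE(L,R)$. Let $U=f/|f|$ almost everywhere. The $n\times n$ Toeplitz matrix of the Fourier coefficients of $U$ has spectral norm at most $1$. Pairing it with $M_f$ gives
\[
\|M_f\|_*\ge\Big|\sum_t(n-t)f_t\overline{\widehat U(t)}\Big|
=\Big|\int\big(nf(z)-zf'(z)\big)\overline{U(z)}\Big|\ge n(1-\delta)\int|f|.
\]
Bernstein's inequality gives $\delta\le w/n$. For nonincreasing $f$, write $f=\sum_{k=1}^w(f_{k-1}-f_k)\chi_k$. Since $\int|\chi_k'|=O(k\log2n)$ and $\sum_kk(f_{k-1}-f_k)=f(1)$, we get $\int|f'|=O(f(1)\log2n)$. Also $\int|f|\ge f_0$.
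\end{proof}

\subsection{Proof of Theorem \ref{thm:perturb}}
\begin{proof}
Let $P=|\tilde b|^2+|g|^2$, which is positive on $\Omega_N$. The symbols $c_1=f\overline{\tilde b}/P$ and $c_2=f\bar g/P$ belong to real vectors, and $\tilde bc_1+gc_2=f$. Hence
\[
\hat R=\begin{pmatrix}\Circ(c_1)\\ \Circ(c_2)\end{pmatrix}\Pi^T
\]
satisfies $\hat L\hat R=M_f$. The rows of $\hat L$ have squared norm $\langle P\rangle_N$, and the columns of $\hat R$ have squared norm $\langle|f|^2/P\rangle_N$. By the AM--GM inequality,
\[
\Err(\hat L,\hat R)\le\frac12\Big\langle P+\frac{|f|^2}P\Big\rangle_N=\Gamma+\frac12\Big\langle\frac{(P-|f|)^2}P\Big\rangle_N.
\]
The term $z=1$ of the last average is zero. For $z\ne1$, put $e=\tilde b-b$. Then $|f|=|\tilde b-e|^2$, so $|P-|f||\le2|\tilde b||e|+|e|^2+|g|^2$. Since $\sqrt P\ge\max\{|\tilde b|,|g|\}$,
\[
\frac{(P-|f|)^2}P\le\Big(2|e|+\frac{|e|^2}{|g|}+|g|\Big)^2=\frac{(|e|+|g|)^4}{|g|^2}\le\frac{8|e|^4}{|g|^2}+8|g|^2.\qedhere
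\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:guard}}
\begin{proof}
Let $d_k$ be the indicator vector of $[0,k\bmod N)$ minus its mean. Then $d_k(1)=0$, and $d_k(z)=(1-z^k)/(1-z)$ for $z\ne1$. Set
\[
g=\sum_{j=0}^J2^{-j}\varepsilon_j\,d_{2^j}.
\]
Its jumps lie at $0$ and at the residues of $2^0,\dots,2^J$.

Let $z=e^{\ii\theta}\in B_j$ with $j<J$. Every $1-z^k$ has nonnegative real part, and $\cos(2^j\theta)\le0$. Thus $\re[(1-z)g(z)]\ge2^{-j}\varepsilon_j$, while $|1-z|\le\pi2^{-j}$.

Now let $z\in B_J$, and by conjugation assume $\theta>0$. For $k\le2^J$, the number $d_k(z)=e^{\ii(k-1)\theta/2}\sin(k\theta/2)/\sin(\theta/2)$ lies in the closed first quadrant and has modulus at least $2k/\pi$. A sum of numbers in that quadrant is at least as large in modulus as each term. So $|g(z)|\ge2\varepsilon_J/\pi$.

The inner product of $d_k$ and $d_l$ is at most $\min\{k,l\}$. With $x_j=2^{-j/2}\varepsilon_j$, this gives $\|g\|^2\le\sum_{i,j}2^{-|i-j|/2}x_ix_j\le6\sum_jx_j^2$.
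\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}
\begin{proof}
Write $\mathcal E=\Err(L,R)=\langle P\rangle_N$. We have $\int|f|\le(\sum_tf_t^2)^{1/2}\le n^{1/6}$. By Lemma~\ref{lem:opt}, $\mathcal E\le(1+\zeta)(1+\pi n^{-2/3})\int|f|$. This gives $\mathcal E\le3\int|f|$ and
\begin{equation}\label{eq:E}
\mathcal E\le(1+\zeta)\int|f|+O(n^{-1/2}).
\end{equation}
Let $a=\lfloor n/2\rfloor$, and let $F$ be the Fej\'er kernel with coefficients $(1-|t|/a)_+$. It is a probability density. Put $Y_0=\sqrt{1+h}\,f/|f|$ and $Y=F*Y_0$, and define $y\in\mathbb C^n$ by $y_i=\widehat Y(i-a)$. With $e_a$ the $a$-th unit vector,
\[
y^*M_fe_a=\sum_t\Big(1-\frac ta\Big)f_t\overline{\widehat{Y_0}(t)}=\int|f|\sqrt{1+h}+O(n^{-1/2}),
\]
where the remainder is at most $(w/a)\sqrt{2w}$ by Cauchy--Schwarz.

Jensen's inequality gives $|Y|^2\le F*|Y_0|^2=1+F*h$. If $h$ has degree $d$, then $\|F*h-h\|_\infty\le(d/a)\sqrt{2d+1}=O(n^{-1/2})$. Since $\mathcal E=O(n^{1/6})$,
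\[
\|L^Ty\|^2=\langle P|Y|^2\rangle_N\le\mathcal E+\langle Ph\rangle_N+O(n^{-1/3}).
\]
Now $2|y^*LRe_a|\le\|L^Ty\|^2+\|Re_a\|^2$, so
\[
2\int|f|\sqrt{1+h}\le2\mathcal E+\langle Ph\rangle_N+O(n^{-1/3}).
\]
The claim follows from \eqref{eq:E} and the inequality $2\sqrt{1+h}\ge2+h-h^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:haar}}
\begin{proof}
We have $\phi_j(e^{\ii\theta})=\sin^2(2^{j-1}\theta)\prod_{0\le i<j}\cos^2(2^{i-1}\theta)$, so $\sum_j\phi_j$ telescopes to at most $1$. The polynomial $\psi_j/(1-z)=2^{-j-1}\chi_{2^j}^2$ has degree below $2^{j+1}$ and modulus at most $2^j$. This gives (i).

By Bernstein's inequality, $W=\phi_j/|1-z|=|1-z|\,|\psi_j/(1-z)|^2$ has Lipschitz constant $O(8^j)$. Split the circle into the $D$ periods of $Q(z^D)$ and replace $W$ by its mean on each. This shows
\[
\int W(z)Q(z^D)=\int W\int Q+O(8^j\|Q\|_\infty/D),
\]
and $8^j/D\le n^{-1/12}$. The set $\pi2^{-j-1}\le|\theta|\le\pi2^{-j}$ has measure $2^{-j-1}$, and $W\ge2^j/\pi^3$ on it. This proves (ii).

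The vector $\psi_j*v$ is supported on the positions $x+t$ with $x$ a jump of $v$ and $0\le t<2^{j+1}$. As $2^{j+1}<D/2$, in (iv) the two supports are disjoint. For (iii), $\psi_j*\mathbf 1_I$ has at most $2^{j+2}$ nonzero entries, each of modulus at most $1/2$, so its squared norm is at most $2^j$. The squared norm is also at most $|I|^2\|\psi_j\|^2\le|I|^22^{-j}$. The smaller of these two bounds is the one claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a)}
\begin{proof}
Let $k=\lfloor c_1/\zeta\rfloor$, where the absolute constant $c_1\le1$ is chosen at the end. Then $k\le n^{1/40}$, and $k$ exceeds any given constant if $\zeta_0$ is small enough.

\smallskip\noindent\textbf{The weights.}
We claim that there are $\tau_1,\dots,\tau_k\in\{1,\dots,T\}$ such that:
\begin{enumerate}
\item[(S)] the sums $\tau_i+\tau_{i'}$ with $i\le i'$ are distinct;
\item[(H)] for every $N\ge n$, every $X\subseteq\Z_N$ with $|X|\le k/50$ hits fewer than $k/2$ of the $\tau_i$.
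\end{enumerate}
Choose them independently and uniformly. Then (S) fails with probability at most $k^4/T=o(1)$. The set of values hit by $X$ is determined by the cyclic list of gaps of $X$, each capped at $n$. So, over all $N$, there are at most $(n+1)^{k/50}$ such sets, each of size at most $k^2$. A given one contains at least half of the $\tau_i$ with probability at most $2^k(k^2/T)^{k/2}\le n^{-k/24}$. A union bound proves the claim. Put
\[
V(z)=\frac1k\sum_iz^{\tau_i},\qquad f(z)=\frac1k\sum_i\chi_{D\tau_i}(z)=\frac{1-V(z^D)}{1-z}.
\]
These weights are nonincreasing, lie in $[0,1]$, and have length at most $DT\le n^{1/3}$. Also $\int|f|=O(K)$.

\smallskip\noindent\textbf{Few bins matter at a typical scale.}
Take a $\zeta$-accurate factorization, scaled as in Lemma~\ref{lem:test}, so that $\|\ell\|^2=O(K)$. Write $\ell=\sum_Iv_I\mathbf 1_I$ over its $s$ constant arcs. Suppose that $s\le c_2kK/\log k$ for a small absolute constant $c_2$. We derive a contradiction.

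Let $\Delta=5\log_2k$, and call $I$ \emph{active} at scale $j$ if $|j-\log_2|I||\le\Delta$. Each arc is active at no more than $2\Delta+1$ scales. Let $\eta_j$ be the norm of $\psi_j*\sum_{I\text{ inactive at }j}v_I\mathbf 1_I$. By Lemma~\ref{lem:haar}(iii) and Cauchy--Schwarz,
\[
\sum_j\eta_j\le O(2^{-\Delta/2})\sum_I\|v_I\|\,|I|^{1/2}\le O(k^{-5/2})\sqrt s\,\|\ell\|=O(K/k^2).
\]
Moreover, $\sum_j\|\psi_j*\ell\|^2\le\|\ell\|^2=O(K)$. By Markov's inequality, if $c_2$ is small enough, there is a set $\mathcal J$ of at least $K/4$ scales at which
\[
\text{at most $k/100$ arcs are active},\qquad\eta_j=O(k^{-2}),\qquad\|\psi_j*\ell\|=O(1).
\]
For $j\in\mathcal J$, let $A_j$ be the set of indices $i$ such that $\tau_i$ is not hit by the jumps of the active part of $\ell$. By (H), $|A_j|\ge k/2$. By Lemma~\ref{lem:haar}(iv), the filtered active part is orthogonal to its shift by $D\tau_i$ for $i\in A_j$. Hence
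\begin{equation}\label{eq:cor}
|\cor_j(\tau_i)|=O\big(\eta_j(\|\psi_j*\ell\|+\eta_j)\big)=O(k^{-2})\qquad(j\in\mathcal J,\ i\in A_j).
\end{equation}

\smallskip\noindent\textbf{The test function.}
Let
\[
H_j(z)=\frac1k\sum_{i\in A_j}\re z^{\tau_i},\qquad h(z)=-\frac1{16}\sum_{j\in\mathcal J}\phi_j(z)H_j(z^D).
\]
Then $|h|\le1$, the degree of $h$ is at most $DT+2^K\le n^{1/3}$, and $|\langle Ph\rangle_N|=O(K/k^2)$ by \eqref{eq:cor}. Since $\sum_j\phi_j\le1$, Cauchy--Schwarz gives $h^2\le\frac1{256}\sum_{j\in\mathcal J}\phi_jH_j(z^D)^2$. Thus
\[
|f|(h-h^2)\ge\sum_{j\in\mathcal J}\frac{\phi_j(z)}{|1-z|}\,Q_j(z^D),\qquad
Q_j=-|1-V|\Big(\frac{H_j}{16}+\frac{H_j^2}{256}\Big).
\]
We have $0\le|1-V|-(1-\re V)\le|V|^2/2$, and (S) gives $\int|V|^4\le2/k^2$. Also $\int H_j=0$ and
\[
\int H_j\re V=\int H_j^2=\frac{|A_j|}{2k^2}\in\Big[\frac1{4k},\frac1{2k}\Big].
\]
For $k\ge16$, Cauchy--Schwarz now yields $-\int|1-V|H_j\ge\frac1{4k}-\frac1{2k^{3/2}}\ge\frac1{8k}$. Together with $\int|1-V|H_j^2\le1/k$, this gives $\int Q_j\ge1/(256k)$.

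By Lemma~\ref{lem:haar}(ii), for large $k$ and $n$, the left side of the inequality in Lemma~\ref{lem:test} is at least $c_3K/k$, with $c_3>0$ absolute and independent of $c_1$. The right side is $O(\zeta K)=O(c_1K/k)$. This is a contradiction for small $c_1$. So $s>c_2kK/\log k$, and every row has at least $s/2$ bins.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}
\begin{proof}
Let $k=\lfloor\sqrt{\log n}\rfloor$ and $r=9d$. Put
\[
g_i(z)=\sqrt{2/k}\,\re z^{3^i}\quad(1\le i\le k),\qquad G=\sum_ig_i.
\]
Then $\int G^2=1$. By the Salem--Zygmund theorem for lacunary series \cite{sz}, the distribution of $G$ on the circle tends to the standard normal distribution as $k\to\infty$.

\smallskip\noindent\textbf{The weights.}
The polynomial $V(z)=z^{3^k}G(z)/\sqrt{2k}$ has degree $2\cdot3^k$ and nonnegative coefficients that sum to $1$. With $\Lambda=3^{k+1}D$, define
\[
f(z)=\frac{V(z^D)-z^\Lambda\chi_\Lambda(z)/\Lambda}{1-z}.
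\]
These weights rise to $1$ in $2k$ steps and later fall linearly to $0$. Their length is at most $2\Lambda\le n^{1/3}$, and
\begin{equation}\label{eq:approx}
\Big||f(z)|-\frac{|V(z^D)|}{|1-z|}\Big|\le\frac2{\Lambda|1-z|^2}.
\end{equation}
We estimate $\int|f|$. The range $|\theta|\le1/\Lambda$ contributes $O(1)$, and so does the right side of \eqref{eq:approx} outside that range. The function $|V(z^D)|/|1-z|$ contributes $O(k)$ on $1/\Lambda\le|\theta|\le2\pi/D$. It contributes $O(1/(l\sqrt k))$ on the $l$-th period of $V(z^D)$ after that, because $\int|V|\le k^{-1/2}$. Hence $\int|f|=O(k+K/\sqrt k)=O(K/\sqrt k)$.

\smallskip\noindent\textbf{A test function with small coefficients.}
For real $y$, consider the Riesz product
\[
\Psi_y=\prod_{i=1}^k(1+\ii yg_i)=\sum_{p=0}^k(\ii y)^pE_p,
\]
where $E_p$ is the $p$-th elementary symmetric polynomial in the $g_i$. We have $|\Psi_y|\le e^{y^2}$. Balanced ternary expansions are unique, so the $E_p$ have disjoint spectra, and the nonzero Fourier coefficients of $E_p$ equal $(2k)^{-p/2}$.

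For fixed $y$, $\Psi_y=\exp\big(\ii yG+\frac{y^2}2\sum_ig_i^2+O_y(k^{-1/2})\big)$, and $\sum_ig_i^2$ is bounded by $2$ and tends to $1$ in $L^2$. Since $\int G^2=1$, it follows that
\[
\int|G|\Psi_y\longrightarrow u(y):=\frac{e^{y^2/2}}{\sqrt{2\pi}}\int_{\R}|x|e^{\ii yx-x^2/2}\,dx.
\]
The real function $u$ is not a polynomial. Otherwise $|x|e^{-x^2/2}$ would have a rapidly decreasing Fourier transform and would be smooth. So some divided difference of $u$ of order $r$ is nonzero. That is, there are reals $y_0,\dots,y_r$ and $\alpha_0,\dots,\alpha_r$, depending only on $r$, with
\[
\sum_a\alpha_ay_a^p=0\quad(0\le p<r),\qquad\gamma:=\sum_a\alpha_au(y_a)>0.
\]
After multiplying the $\alpha_a$ by a small positive constant, $\beta:=\sum_a|\alpha_a|e^{y_a^2}$ satisfies $\beta\le1$ and $\beta^2\le\gamma/2$. Put $H=\re\sum_a\alpha_a\Psi_{y_a}$. Then $|H|\le\beta$, and $H$ has mean zero and degree at most $T$. All its Fourier coefficients are $O_r(k^{-r/2})$. For large $n$,
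\begin{equation}\label{eq:gain}
\int|G|(H-H^2)\ge\gamma-o(1)-\beta^2\ge\gamma/3.
\end{equation}

\smallskip\noindent\textbf{Counting jumps.}
Let $\Phi=\sum_{j<K}\phi_j$ and $h(z)=\Phi(z)H(z^D)$, which is admissible in Lemma~\ref{lem:test}. As $0\le\Phi\le1$, we have $h-h^2\ge\Phi(z)\,(H-H^2)(z^D)$. By \eqref{eq:approx}, \eqref{eq:gain} and Lemma~\ref{lem:haar}(i) and (ii),
\[
\int|f|(h-h^2)\ge\frac{K\gamma}{6\pi^3\sqrt{2k}}-o(1).
\]
Take a $\zeta$-accurate factorization, scaled as in Lemma~\ref{lem:test}, in which $\ell$ has $s$ jumps. By Lemma~\ref{lem:haar}(iv), $\sum_j\cor_j(\tau)$ is nonzero for at most $2s^2$ integers $\tau$ with $0<|\tau|\le T$. Its modulus is always at most $\|\ell\|^2=O(K/\sqrt k)$. Therefore
\[
|\langle Ph\rangle_N|=\Big|\sum_\tau\widehat H(\tau)\sum_j\cor_j(\tau)\Big|=O_r(s^2k^{-r/2})\,\frac K{\sqrt k}.
\]
Lemma~\ref{lem:test} now gives $\gamma\le O(\zeta)+O_r(s^2k^{-r/2})+o(1)$. If $\zeta$ is a small enough multiple of $\gamma$, then $s=\Omega_r(k^{r/4})=\Omega_d((\log n)^{9d/8})$. For large $n$, every row thus has at least $s/2\ge(\log n)^d$ bins.
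\end{proof}

\end{document}
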